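\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\CM}{\mathcal C}
\newcommand{\FM}{\mathcal F}
\newcommand{\AM}{\mathcal A}
\newcommand{\RM}{\mathcal R}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\E}{\mathbb E}
\newcommand{\fb}{\bar f}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Regret Bounds for Projection-Free Online Methods\\ under Drift and Weak Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie et al.\ (2020) showed that one linear optimization per round gives $\tilde O(\sqrt T)$ regret when the losses are i.i.d.\ and smooth. We determine what happens when either hypothesis is relaxed. For smooth losses with a drifting distribution, we find the dimension-free minimax regret for every modulus of drift and every number $K\le T$ of linear optimizations per round. Under gradient variation $V$, for example, it is $\Theta(\sqrt T+\min\{V^{1/3}T^{2/3}K^{-1/2},\,T^{3/4}K^{-1/4}\})$. For i.i.d.\ losses whose mean has a $\nu$-H\"older gradient, with $K=1$ and gradients available only at feasible points, it is $\Theta(\sqrt T+T^{3(1-\nu)/4})$. The upper bounds hold with high probability and use one stochastic gradient per round. The lower bounds apply to randomized learners.
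\end{abstract}

\section{Introduction}

Online convex optimization is a game of $T$ rounds on a compact convex set $\CM$. In round $t$ the learner commits to $x_t\in\CM$ and then pays $f_t(x_t)$. Its regret is
\[
\RM_T=\max_{u\in\CM}\RM_T(u),\qquad \RM_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).
\]
On sets such as nuclear-norm balls and flow polytopes, projection costs much more than linear optimization (LO). Projection-free methods therefore access $\CM$ only through an LO oracle.

Xie, Shen, Zhang, Wang and Qian~\cite{xie} gave two such methods for smooth losses. Their ORGFW has regret $O(\sqrt{T\log(T/\delta)})$ with probability $1-\delta$ on i.i.d.\ losses, using one LO call per round. Their MORGFW handles adversarial losses by running $T$ online linear learners and evaluating $O(T)$ gradients per round. The adversarial case has since been settled for Lipschitz losses: with $K\le T$ calls per round, the best dimension-free regret is $\Theta(T^{3/4}K^{-1/4})$~\cite{aggarwal,sinha,weibel}.

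With one call per round, the regret thus rises from $\sqrt T$ to $T^{3/4}$ once the hypotheses of ORGFW are dropped. We describe this transition for each of the two hypotheses, stationarity and smoothness. Table~\ref{tab} summarizes the rates.

\begin{table}[t]
\centering\small
\caption{Projection-free online methods. Costs are per round. The diameter, noise level, smoothness constant and gradient bound are fixed positive constants. A $\Theta$ denotes matching bounds in the worst case over the dimension.}\label{tab}
\begin{tabular}{llccl}
\toprule
Method & Setting & LO & Gradients & Regret\\
\midrule
ORGFW \cite{xie} & i.i.d., smooth & $1$ & $2$ & $O(\sqrt{T\log T})$\\
MORGFW \cite{xie} & adversarial, smooth & $T$ & $O(T)$ & $O(\sqrt{T\log T})$ + base regret\\
\cite{aggarwal,weibel} & adversarial & $K$ & $1$ & $\Theta(T^{3/4}K^{-1/4})$\\
\midrule
\textbf{BOFW} & any drift, smooth & $K$ & $1$ & $\Theta(\Psi)$, see \eqref{eq:Psi}\\
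\textbf{BOFW} & variation $V$, smooth & $1$ & $1$ & $\Theta(\sqrt T+\min\{V^{1/3}T^{2/3},T^{3/4}\})$\\
\textbf{BOFW} & $\beta$-H\"older drift, smooth & $1$ & $1$ & $\Theta(\sqrt T+T^{(3-2\beta)/4})$\\
\textbf{ABOFW} & i.i.d., $\nu$-H\"older gradient & $1$ & $1$ & $\Theta(\sqrt T+T^{3(1-\nu)/4})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item Suppose the mean gradient moves by at most $\phi(h)$ over $h$ rounds, in a root-mean-square sense. We give a method, Blocked Optimistic Frank--Wolfe (BOFW), and a matching lower bound. For fixed positive problem constants, they show that the minimax regret has order
\[
\frac{T}{\sqrt K}\ \min_{1\le B\le\sqrt{T/K}}\Big(\frac{\phi(B)}{\sqrt B}+\frac1B\Big).
\]
The two regret theorems of~\cite{xie} correspond to $\phi=0$, $K=1$ and to constant $\phi$, $K=T$.

\item Noise and drift compound for projection-free learners. For linear losses and $K=1$, constant noise alone costs $\sqrt T$, and so does constant gradient variation alone. Together they cost $T^{2/3}$. With projections the two costs only add~\cite{sachs}.

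\item For i.i.d.\ losses, an accelerated variant (ABOFW) has $O(\sqrt T)$ regret with one call per round as soon as the gradient of the \emph{mean} loss is $1/3$-H\"older. No smaller exponent suffices when gradients are available only on $\CM$.
\end{itemize}

\section{Related Work}

\textbf{Online projection-free methods.}
Hazan and Kale~\cite{hk} introduced online Frank--Wolfe. Hazan and Minasyan~\cite{hm} obtained $O(T^{2/3})$ regret for smooth losses, with a factor depending on the dimension. Garber and Kretzu~\cite{gk} combined blocking with approximate projections, as we do.

Adversarial lower bounds are due to Sinha~\cite{sinha}, Weibel et al.~\cite{weibel} and Aggarwal~\cite{aggarwal}. Our hard set replaces each vertex of a path like Sinha's by a simplex. Our use of curvature to penalize sparse points follows~\cite{jaggi,lan,aggarwal}. The new elements are a slowly moving loss that is extremal for every drift modulus, and the use of noise to delay the learner's progress along the path. Random rotation~\cite{ws} and smoothing of a maximum of affine functions~\cite{gn} are standard tools.

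\textbf{Between stochastic and adversarial losses.}
Optimistic updates and gradient-variation bounds come from~\cite{chiang,rs}, and the treatment of delay as optimism from~\cite{flas}. Sachs et al.~\cite{sachs} introduced the model of adversarially chosen distributions used here. With projections they obtain regret $O(\sigma\sqrt T+\sqrt V+1)$, where $\sigma$ is the noise level.

\textbf{Acceleration and weak smoothness.}
Conditional gradient sliding~\cite{lz} solves the subproblems of an accelerated method by Frank--Wolfe steps. Its stochastic version, with known constants, already has the convergence rate behind the case $\nu=1$ of Theorem~\ref{thm:holder}. Ouyang and Squires~\cite{os} use $O(\varepsilon^{-4/(1+3\nu)})$ LO calls for deterministic H\"older-smooth problems, which is the exponent we meet here. Zhao~\cite{zhao} studies the offline LO complexity of ``active-hull'' methods for such problems; we have not compared its statements with Theorem~\ref{thm:holderlb}. The outer loop of ABOFW follows~\cite{cutkosky,kavis}, and adaptation to H\"older smoothness is known when projections are available~\cite{rodomanov,grasp}.

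If subgradients can be evaluated \emph{outside} $\CM$, then $O(\varepsilon^{-2})$ calls suffice offline without any smoothness~\cite{moles}. Theorem~\ref{thm:holderlb} concerns feedback on $\CM$, as used in~\cite{xie}.

\section{Notation and Preliminaries}

\textbf{Notation.} Norms are Euclidean. The letter $C$ denotes an absolute constant that may change from line to line. The oracle returns $\LO(q)\in\arg\min_{v\in\CM}\ip qv$. Throughout, $1\le K\le T$, $\bar B=\lfloor\sqrt{T/K}\rfloor$ and $\delta\in(0,1)$.

The learner is given a point $x_1\in\CM$ and a bound $D$ on the diameter of $\CM$. In round $t$ the environment chooses a distribution over continuously differentiable losses, possibly depending on the past, and draws $f_t$ from it. The learner plays $x_t$, receives one stochastic gradient $g_t$ at $x_t$, and then makes at most $K$ LO calls. Its plays must lie in $\CM$ almost surely.

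Let $\FM_{t-1}$ contain everything determined before $f_t$ is drawn. We write
\[
\fb_t=\E[f_t\mid\FM_{t-1}],\qquad \Gamma=\fb_1(x_1)-\min_{\CM}\fb_1 .
\]
In the \emph{adversarial setting} the distributions are point masses. In the \emph{stochastic setting} they are all equal, with mean $\fb$. There we also use the regret $\SR_T=\RM_T(x^*)$ of~\cite{xie}, where $x^*$ minimizes $\fb$ over $\CM$.

For $H\ge0$, let $\FW(\Theta,H,n)$ be the result of $n\ge1$ Frank--Wolfe steps on $\Phi(x)=\ip\Theta x+\frac H2\|x-x_1\|^2$. Starting from $x=x_1$, step $i=0,\dots,n-1$ replaces $x$ by $x+\frac2{i+2}(\LO(\nabla\Phi(x))-x)$. By~\cite[Theorem 1]{jaggi},
\begin{equation}\label{eq:fw}
\Phi\big(\FW(\Theta,H,n)\big)\le\min_{\CM}\Phi+2HD^2/n .
\end{equation}

\section{Blocked Optimistic Frank--Wolfe}

Both methods group gradients into vectors $s_1,s_2,\dots$ with partial sums $\Theta_b=s_1+\dots+s_b$ and $\Theta_0=0$. Both form a prediction $\hat\Theta_b$ of $\Theta_b$ and record a discrepancy vector $\Delta_b$. Given $\kappa\ge1$ and step counts $n_b$, they compute
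\begin{equation}\label{eq:template}
W_b=\sum_{j=1}^b\|\Delta_j\|^2,\qquad H_b=\frac{\sqrt{W_{b-2}}}{\kappa D},\qquad w_b=\FW(\hat\Theta_b,H_b,n_b),
\end{equation}
where $W_b=0$ for $b\le0$.

\subsection{Algorithm in the Drifting Setting}

BOFW (Algorithm~\ref{alg:bofw}) plays one point for $B$ rounds while it computes the next. A long block averages out noise and allows many Frank--Wolfe steps, but it makes the prediction stale. The choice of $B$ balances these effects.

\begin{algorithm}[ht]
\caption{BOFW}\label{alg:bofw}
\textbf{Input:} $x_1$, $D$, $T$, $K$ and an integer $1\le B\le\bar B$.
\begin{enumerate}
\item Set $\kappa=\sqrt{T/K}/B$, $n_b=KB$, $M=\lfloor T/B\rfloor-1$ and $t_0=T-MB$. For $0\le b\le M$, let $I_b=\{t_0+(b-1)B+1,\dots,t_0+bB\}$ and $s_b=\sum_{t\in I_b}g_t$.
\item Warm-up: play $x_1$, and play $x_t=\LO(g_{t-1})$ for $2\le t\le t_0$. In round $t_0$ set $\hat\Theta_1=s_0$ and $w_1=\LO(s_0)$. This agrees with \eqref{eq:template} because $H_1=0$.
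\item For $b=1,\dots,M$: play $w_b$ throughout $I_b$. Use the $KB$ calls of this block to compute $w_{b+1}$ by \eqref{eq:template}, with $\hat\Theta_{b+1}=\Theta_{b-1}+2s_{b-1}$. Then set $\Delta_b=s_b-s_{b-1}$.
\end{enumerate}
\end{algorithm}

\subsection{Algorithm in the Stochastic Setting}

When the mean loss is fixed, the learner can play weighted averages of the $w_b$. The two gradients compared in $\Delta_b$ are then taken at nearby points, so less smoothness is needed. ABOFW (Algorithm~\ref{alg:abofw}) makes at most one LO call per round and does not need the horizon.

\begin{algorithm}[ht]
\caption{ABOFW}\label{alg:abofw}
\textbf{Input:} $x_1$ and $D$. Set $y_0=w_0=x_1$, $\kappa=1$, $n_b=b$, $a_b=b(b+1)$ and $\gamma_b=3/(b+2)$.

For stages $b=1,2,\dots$:
\begin{enumerate}
\item Play $z_b=(1-\gamma_b)y_{b-1}+\gamma_bw_{b-1}$ for $b$ rounds. Let $\hat s_b$ be $a_b$ times the average gradient received.
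\item Play $z_b$ for $b$ more rounds while computing $w_b$ by \eqref{eq:template}, with $\hat\Theta_b=\Theta_{b-1}+\hat s_b$.
\item Play $y_b=(1-\gamma_b)y_{b-1}+\gamma_bw_b$ for $b$ rounds. Let $s_b$ be $a_b$ times the average gradient received, and set $\Delta_b=s_b-\hat s_b$.
\end{enumerate}
\end{algorithm}

\section{Regret Analysis}

Proofs are in Appendix~\ref{app}. The following two assumptions are in force throughout.

\begin{assumption}\label{as:noise}
We have $\E[\nabla f_t(x)\mid\FM_{t-1}]=\nabla\fb_t(x)$ and $\E[g_t\mid\FM_{t-1}]=\nabla\fb_t(x_t)$. Almost surely, $\|g_t-\nabla\fb_t(x_t)\|\le\sigma$ and $\sup_{\CM}\|\nabla f_t-\nabla\fb_t\|\le\sigma$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\fb_t$ is convex on $\CM$, and $\|\nabla\fb_t(x)-\nabla\fb_t(y)\|\le L\|x-y\|^\nu$ for $x,y\in\CM$, where $\nu\in(0,1]$.
\end{assumption}

The hypotheses of~\cite{xie} imply these with $\nu=1$. We do not need individual stochastic gradients to be Lipschitz. Both upper bounds rest on one deterministic estimate.

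\begin{lemma}\label{lem:main}
In \eqref{eq:template}, suppose that $\|\Theta_b-\hat\Theta_b\|^2\le5(W_b-W_{b-2})$ for $b\le m$. Let $r_1=D$, let $r_b=\|w_b-w_{b-1}\|$ for $b\ge2$, and put
\[
Y_m=69\kappa D\sqrt{W_m}-\frac1{10}\sum_{b=2}^mH_{b-1}r_b^2 .
\]
\begin{enumerate}
\item[(a)] For all $u\in\CM$, $\ \sum_{b\le m}\ip{s_b}{w_b-u}\le Y_m-8\kappa D\sqrt{W_m}+\sum_{b\le m}4H_bD^2/n_b$.
\item[(b)] If $\|\Delta_b\|\le c_b+\lambda r_b$ for $b\le m$, with $c_b,\lambda\ge0$, then $Y_m\le69\kappa D(\sum_{b\le m}c_b^2)^{1/2}+C\kappa^2\lambda D^2$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of BOFW}

In this subsection $\nu=1$. A \emph{drift modulus} is a nondecreasing function $\phi:\{1,2,\dots\}\to[0,\infty)$ such that $\phi(h)/h$ is nonincreasing. Let $\omega_{t,h}=\sup_{\CM}\|\nabla\fb_t-\nabla\fb_{t-h}\|$.

\begin{assumption}\label{as:drift}
For a drift modulus $\phi$, almost surely $\sum_{t=h+1}^T\omega_{t,h}^2\le T\phi(h)^2$ for all $h\ge1$.
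\end{assumption}

The regret is governed by the quantity
\begin{equation}\label{eq:Psi}
\Psi=\frac{DT}{\sqrt K}\min_{B\in\{1,\dots,\bar B\}}\max\Big\{\frac{\phi(B)}{\sqrt B},\frac\Lambda B\Big\},
\qquad \Lambda=\max\Big\{\sigma,\frac{LD}{\sqrt K}\Big\}.
\end{equation}

\begin{theorem}[Regret bound under drift]\label{thm:drift}
Let Assumptions~\ref{as:noise}--\ref{as:drift} hold and let each $f_t$ be convex. With probability at least $1-\delta$, BOFW satisfies
\[
\RM_T\le\Gamma+C\,\frac{DT}{\sqrt K}\left(\frac{\phi(B)}{\sqrt B}+\frac{\sigma\sqrt{\log(2/\delta)}+LD/\sqrt K}{B}\right).
\]
If $B$ attains the minimum in \eqref{eq:Psi}, this is at most $\Gamma+C\Psi\sqrt{\log(2/\delta)}$. If only the means $\fb_t$ are convex, the same bounds hold for $\RM_T(u)$, for each fixed $u\in\CM$.
\end{theorem}

Take $B=\bar B$, which requires no knowledge of $\phi$, $\sigma$ or $L$. For $\phi=0$ and $K=1$ we recover the bound of~\cite[Theorem 1]{xie} without its $\log T$ factors. The same order of regret persists whenever $\phi(\bar B)=O(T^{-1/4})$. For $K=T$ the bound is
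\[
\Gamma+C\big(D\phi(1)\sqrt T+\sigma D\sqrt{T\log(2/\delta)}+LD^2\big),
\]
which sharpens~\cite[Theorem 2]{xie} and uses one gradient per round. The next theorem shows that the whole trade-off is tight.

\begin{theorem}[Lower bound under drift]\label{thm:driftlb}
Fix $T$, $K$, $D>0$, $\sigma,L\ge0$ and a drift modulus $\phi$. Consider any randomized learner with $K$ calls per round, which may know these parameters and may observe the entire function $f_t$ after playing $x_t$. There is an instance satisfying Assumptions~\ref{as:noise}--\ref{as:drift} on which
\[
\E\,\RM_T\ge\max\Big\{\frac{\sigma D\sqrt T}{4},\ \frac{\Psi-2LD^2\sqrt{T/K}}{224}\Big\}.
\]
The dimension is polynomial in $T$. The losses are convex and independent, their distributions are fixed in advance, and $\|\nabla\fb_t\|\le\phi(\bar B)/2$.
\end{theorem}

Apart from the initial gap $\Gamma$, the two theorems agree up to absolute constants and an additive $LD^2\sqrt{T/K}$. That term is absorbed whenever $LD=O(\sigma\sqrt K)$, and in particular when $\sigma$, $L$ and $D$ are fixed positive constants.

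\begin{corollary}[Two drift classes]\label{cor}
Fix $\sigma,L,D,G>0$ and consider convex losses with $\|\nabla\fb_t\|\le G$ on $\CM$.
\begin{enumerate}
\item[(a)] Under the gradient-variation bound $\sum_t\omega_{t,1}^2\le V$, where $V\le4G^2T$, the minimax expected regret is
\[
\Theta\big(\sqrt T+\min\{V^{1/3}T^{2/3}K^{-1/2},\ T^{3/4}K^{-1/4}\}\big).
\]
Hence order $1+V^{2/3}T^{1/3}$ calls per round are necessary and sufficient for $O(\sqrt T)$ regret.
\item[(b)] For $\phi(h)=2G(h/T)^\beta$ with $\beta\in[0,1]$, it is $\Theta(\sqrt T+T(KT)^{-(1+2\beta)/4})$. Hence one call per round gives $O(\sqrt T)$ regret if and only if $\beta\ge1/2$.
\end{enumerate}
\end{corollary}

The choice $B=\bar B$ is optimal whenever $\phi(h)/\sqrt h$ is nonincreasing. For other moduli, $B$ can be found online at a logarithmic cost.

\begin{proposition}[Unknown drift]\label{prop:adapt}
Let Assumptions~\ref{as:noise}--\ref{as:drift} hold, with convex $f_t$ and $\|g_t\|\le\hat G$. A restarted version of BOFW, given only $x_1,D,T,K$ and $\hat G$, satisfies with probability at least $1-\delta$
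\[
\RM_T\le C\log(2T)\big(\Psi\sqrt{\log(2/\delta)}+\hat GD\sqrt{T/K}\big).
\]
\end{proposition}

\subsection{Analysis of ABOFW}

We now return to the stochastic setting with $K=1$, and allow any $\nu\in(0,1]$.

\begin{theorem}[Regret bound under weak smoothness]\label{thm:holder}
Under Assumptions~\ref{as:noise} and~\ref{as:smooth}, for every $T$, ABOFW satisfies with probability at least $1-\delta$
\[
\SR_T\le2\Gamma+C\Big(LD^{1+\nu}\sum_{t=1}^Tt^{-(1+3\nu)/4}+\sigma D\sqrt{T\log(2/\delta)}\Big).
\]
\end{theorem}

For $\nu=1$ the smoothness term is $O(LD^2\log T)$, compared with $O(LD^2\sqrt{T\log(T/\delta)})$ for ORGFW. For fixed $\nu<1$ it is $O(LD^{1+\nu}T^{3(1-\nu)/4})$. The method does not need $\nu$, $L$ or $\sigma$, although unlike ORGFW it needs $D$.

\begin{theorem}[Lower bound under weak smoothness]\label{thm:holderlb}
Consider any randomized learner with one LO call per round, which may also request the value and gradient of $f_t$ at $T$ points of $\CM$ in each round. There is a stochastic instance satisfying Assumptions~\ref{as:noise} and~\ref{as:smooth}, with $\Gamma\le LD^{1+\nu}+\sigma D$ and dimension polynomial in $T$, on which
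\[
\E\,\SR_T\ge\tfrac1{100}\max\big\{LD^{1+\nu}T^{3(1-\nu)/4},\ \sigma D\sqrt T\big\}.
\]
\end{theorem}

By Theorems~\ref{thm:holder} and~\ref{thm:holderlb}, one call per round gives $O(\sqrt T)$ regret if and only if $\nu\ge1/3$.

\section{Conclusion}

The $\sqrt T$ regret of ORGFW can be retained, at the same cost per round, when the mean gradient is $1/2$-H\"older in rescaled time, or when it is stationary and $1/3$-H\"older in space. Both exponents are sharp, and we have identified the minimax rates beyond them. We have not treated the two relaxations together, nor the exact dependence on $L$ when the regret under drift is below $LD^2\sqrt{T/K}$. The lower bounds need high dimension, so they leave room for better dimension-dependent guarantees.

\appendix
\section{Deferred Proofs}\label{app}

We write $\epsilon_t=g_t-\nabla\fb_t(x_t)$ and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. As in~\cite{xie}, concentration comes from the following inequality.

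\begin{proposition}[{\cite[Theorem 3.5]{pinelis}}]\label{prop:pin}
Let $X$ be a finite sum of martingale differences in a Euclidean space, with norms bounded by constants $c_i$, and let $c^2=\sum_ic_i^2$. Then $\mathbb P(\|X\|\ge r)\le2e^{-r^2/(2c^2)}$ for all $r>0$.
\end{proposition}

Integrating the tail gives $\E e^{\|X\|^2/(4c^2)}\le3$, and $\|X\|_{L^q}\le Cc\sqrt q$ for $q\ge2$.

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
(a) Let $\Phi_b(x)=\ip{\Theta_b}x+\frac{H_b}2\|x-x_1\|^2$, and define $\hat\Phi_b$ likewise from $\hat\Theta_b$. Let $o_b$ and $\hat o_b$ minimize them over $\CM$. Put $E_b=\Theta_b-\hat\Theta_b$, $\ell_b=\|o_b-w_b\|$ and $\varepsilon_b=2H_bD^2/n_b$.

On $\CM$ we have $\hat\Phi_b(x)-\hat\Phi_b(\hat o_b)\ge\frac{H_b}2\|x-\hat o_b\|^2$. Adding this inequality at $x=o_b$ and at $x=w_b$, and using \eqref{eq:fw}, gives
\[
\hat\Phi_b(o_b)\ge\hat\Phi_b(w_b)+\tfrac{H_b}4\ell_b^2-2\varepsilon_b .
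\]
Since $H_b\ge H_{b-1}$, we also have
\[
\Phi_b(w_b)\ge\ip{s_b}{w_b}+\Phi_{b-1}(o_{b-1})+\tfrac{H_{b-1}}2\|w_b-o_{b-1}\|^2 .
\]
As $\Phi_b=\hat\Phi_b+\ip{E_b}\cdot$, these combine to
\[
\ip{s_b}{w_b}\le\Phi_b(o_b)-\Phi_{b-1}(o_{b-1})+\|E_b\|\ell_b-\tfrac{H_b}4\ell_b^2-\tfrac{H_{b-1}}2\|w_b-o_{b-1}\|^2+2\varepsilon_b .
\]
Now sum over $b$. We have $\Phi_0=0$ and $\Phi_m(o_m)\le\ip{\Theta_m}u+H_mD^2/2$. For $b\ge2$, the triangle and Cauchy--Schwarz inequalities give $\frac18\ell_{b-1}^2+\frac12\|w_b-o_{b-1}\|^2\ge\frac1{10}r_b^2$. Hence
\[
\sum_{b\le m}\ip{s_b}{w_b-u}\le\frac{H_mD^2}2+\sum_{b\le m}\Big(\|E_b\|\ell_b-\frac{H_b}8\ell_b^2\Big)+2\sum_{b\le m}\varepsilon_b-\frac1{10}\sum_{b=2}^mH_{b-1}r_b^2 .
\]

Fix $b$, and let $a=\sqrt{W_{b-2}}$ and $c=\sqrt{W_b}$. If $c\ge2a$, the term in parentheses is at most $\sqrt5Dc\le2\sqrt5D(c-a)$. Otherwise it is at most
\[
2\|E_b\|^2/H_b\le10\kappa D(c^2-a^2)/a\le30\kappa D(c-a).
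\]
These terms therefore sum to at most $60\kappa D\sqrt{W_m}$. Since $H_mD^2/2\le\kappa D\sqrt{W_m}$, part (a) follows.

(b) Let $j\in\{0,\dots,m\}$ be the largest index with $\sqrt{W_j}\le\kappa\lambda D$, and let $\varrho^2=\sum_{b=j+4}^mr_b^2$. For $j+4\le b\le m$ we have $H_{b-1}\ge\lambda$. By Minkowski's inequality and $r_b\le D$,
\[
\sqrt{W_m}\le\kappa\lambda D+\Big(\sum_bc_b^2\Big)^{1/2}+\lambda(\sqrt3D+\varrho).
\]
Thus $Y_m\le69\kappa D(\sum_bc_b^2)^{1/2}+207\kappa^2\lambda D^2+\lambda(69\kappa D\varrho-\varrho^2/10)$. Maximizing over $\varrho$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

\begin{proof}
The claimed bound is $\Gamma+C\mathcal E$, where
\[
\mathcal E=\kappa D\sqrt{BT}\,\phi(B)+\kappa\sigma D\sqrt{T\log(2/\delta)}+\kappa^2LBD^2 .
\]

\emph{Blocks.} With $\Delta_0=0$ we have $\Theta_b-\hat\Theta_b=\Delta_b+2\Delta_{b-1}$, so Lemma~\ref{lem:main} applies. Moreover $\sum_{b\le M}1/n_b\le T/(KB^2)=\kappa^2$. Part (a) therefore gives
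\begin{equation}\label{eq:cert}
\sum_{b\le m}\ip{s_b}{w_b-u}\le Y_m\qquad(m\le M,\ u\in\CM).
\end{equation}

Let $N_b=\sum_{t\in I_b}\epsilon_t$. We have $\Delta_b=\sum_{t\in I_b}(g_t-g_{t-B})$, and $\|x_t-x_{t-B}\|\le r_b$ for $t\in I_b$. So part (b) applies with
\[
\lambda=LB,\qquad c_b=\|N_b\|+\|N_{b-1}\|+\sum_{t\in I_b}\omega_{t,B}.
\]
Assumption~\ref{as:drift} yields $(\sum_bc_b^2)^{1/2}\le2(\sum_{b=0}^M\|N_b\|^2)^{1/2}+\sqrt{BT}\phi(B)$.

If $\sigma>0$, then $\E\exp(\|N_b\|^2/(4B\sigma^2))\le3$ for each $b$. Since $(M+1)B\le T$, Jensen's inequality gives $\E\exp(\sum_b\|N_b\|^2/(4T\sigma^2))\le3$. With probability at least $1-\delta/2$ we thus have $\sum_b\|N_b\|^2\le4\sigma^2T\log(6/\delta)$, which is trivial if $\sigma=0$. On this event,
\begin{equation}\label{eq:certbound}
Y_m\le C\mathcal E\quad\text{for all }m\le M .
\end{equation}

\emph{Warm-up.} For $2\le t\le t_0$, the choice of $x_t$ gives
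\[
\ip{g_t}{x_t-u}\le\ip{g_t-g_{t-1}}{x_t-u}\le D(2\sigma+LD+\omega_{t,1}).
\]
As $t_0<2B$, these rounds contribute at most $2BD(2\sigma+LD)+D\sqrt{2BT}\phi(1)\le C\mathcal E$. Hence, on the same event, $\sum_{t\ge2}\ip{g_t}{x_t-u}\le C\mathcal E$ for all $u\in\CM$.

\emph{From gradients to losses.} The function $f_t-\fb_t$ is $\sigma$-Lipschitz on $\CM$, so round $1$ costs at most $\Gamma+\sigma D$. Suppose the $f_t$ are convex, and put $\xi_t=\nabla f_t(x_t)-g_t$. These are martingale differences of norm at most $2\sigma$. For all $u\in\CM$,
\[
\sum_{t\ge2}\big(f_t(x_t)-f_t(u)-\ip{g_t}{x_t-u}\big)\le\Big|\sum_{t\ge2}\ip{\xi_t}{x_t-x_1}\Big|+D\Big\|\sum_{t\ge2}\xi_t\Big\| .
\]
If only the $\fb_t$ are convex and $u$ is fixed, each summand on the left is at most
\[
(f_t-\fb_t)(x_t)-(f_t-\fb_t)(u)-\ip{\epsilon_t}{x_t-u},
\]
a martingale difference bounded by $2\sigma D$. In either case Proposition~\ref{prop:pin} bounds the left side by $C\sigma D\sqrt{T\log(2/\delta)}\le C\mathcal E$, with probability at least $1-\delta/2$.
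\end{proof}

\subsection{A Hard Constraint Set}\label{sec:hard}

Both lower bounds use the following set. Fix integers $1\le n\le P$, and put
\[
N=nP+1,\qquad \eta=\frac1{100N},\qquad \zeta=\frac{\eta}{4N^{3/2}},\qquad \alpha=\sqrt{n/P}.
\]
We work in $\mathbb R^d\times\mathbb R^d$. Independently draw uniformly random orthonormal families $\{u_{i,l}:i\le P,\ l\le n\}$ in the first factor and $\{e_1,\dots,e_{P+1}\}$ in the second. We call these vectors the \emph{basis}. Define $N$ \emph{centers}
\[
v_{i,l}=u_{i,l}+P^{-1/2}\sum_{j\le i}e_j,\qquad v_*=e_{P+1}+P^{-1/2}\sum_{j\le P}e_j .
\]
The index $i$ is the \emph{level} of $v_{i,l}$. Order the centers lexicographically, with $v_*$ last. Give the $k$th center $v$ a ball of radius $\rho_v=2\zeta(N-k)$, and let $\CM$ be the convex hull of these balls. The centers have norm at most $\sqrt2$ and mutual distances at most $\sqrt3$. So $\CM$ has diameter at most $2$, and its points have norm at most $2$.

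The initial point is $v_{1,1}$. For $q\ne0$ the oracle returns $v-\rho_vq/\|q\|$, where $v$ is the first center minimizing $\ip qv-\rho_v\|q\|$. For $q=0$ it returns $v_{1,1}$.

\paragraph{Penalty vectors.} Let $U_i=\sum_lu_{i,l}$, $p_0=0$ and
\[
p_i=(1-\alpha)p_{i-1}+(U_i-\sqrt n\,e_i)\qquad(1\le i\le P).
\]
The innovations $U_i-\sqrt ne_i$ are orthogonal and have squared norm $2n$. Consequently
\begin{equation}\label{eq:pnorm}
\|p_i\|^2\le\frac{2n}\alpha=2\sqrt{nP},\qquad
\|p_{i+k}-p_i\|^2\le\big(1-(1-\alpha)^k\big)^2\frac{2n}\alpha+2nk\le4nk .
\end{equation}
Also $\ip{U_i-\sqrt ne_i}{v_{j,l}-v_*}=\mathbf 1[j=i]+\alpha\mathbf 1[j<i]$. Induction on $i$ gives
\[
\ip{p_i}{v_{j,l}-v_*}=\mathbf 1[j\le i].
\]

Every $x\in\CM$ can be written as $\sum_v\lambda_vv+w$, with convex weights $\lambda_v$ and $\|w\|\le2\zeta N=\eta/(2\sqrt N)$. Let $\lambda_i$ be the total weight on level $i$, and let $\lambda_{\le i}=\sum_{j\le i}\lambda_j$. Then
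\begin{equation}\label{eq:weights}
|\ip{p_i}{x-v_*}-\lambda_{\le i}|\le\eta,\qquad|\ip{U_i}x-\lambda_i|\le\eta .
\end{equation}

\paragraph{What the learner can discover.}
A \emph{front} $\AM$ consists of all centers of levels below some $j\le P$, together with a nonempty subset of level $j$. It \emph{exposes} the basis vectors occurring in its centers. The other basis vectors are \emph{hidden}. A vector $q$ is \emph{blind} for $\AM$ if its projection onto the span of the hidden vectors has norm at most $\zeta\|q\|$.

If $x\in\CM$ is blind for $\AM$, then
\begin{equation}\label{eq:hidden}
\sum_{v\notin\AM}\lambda_v\le\eta .
\end{equation}
Indeed, let $y=e_{P+1}+\sum_{v_{i,l}\notin\AM}u_{i,l}$. This vector lies in the hidden span and has norm at most $\sqrt N$. The sum in \eqref{eq:hidden} equals $\ip y{x-w}\le\sqrt N(2\zeta+\|w\|)\le\eta$.

\begin{lemma}\label{lem:hide}
Suppose a learner takes $Q$ steps in a prescribed order. Each step is either an LO call or the submission of a point of $\CM$, and is followed by a reply. Let $\{v_{1,1}\}=\AM_1\subseteq\dots\subseteq\AM_{Q+1}$ be fronts whose index sets are fixed in advance. Assume the following.
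\begin{enumerate}
\item[(i)] If step $k$ is an LO call, then $\AM_{k+1}$ contains the first center outside $\AM_k$.
\item[(ii)] Otherwise, whenever the submitted point is blind for $\AM_k$, the reply equals a fixed measurable function of that point and the vectors exposed by $\AM_{k+1}$.
\end{enumerate}
If $d\ge N+200QN/\zeta^2$, then with probability at least $0.99$, for every $k$ the vector submitted at step $k$ is blind for $\AM_k$.
\end{lemma}

\begin{proof}
Consider an LO query $q\ne0$ that is blind for $\AM_k$. Let $v$ be the first center outside $\AM_k$, and let $v'$ be any other center outside it. The difference $v'-v$ lies in the hidden span, so
\[
|\ip q{v'-v}|\le\sqrt3\,\zeta\|q\|<(\rho_v-\rho_{v'})\|q\| .
\]
The oracle therefore does not select $v'$. Its reply can be computed from $q$ and the centers in $\AM_{k+1}$, so LO calls also have the property in (ii).

Fix the learner's random seed. Consider a simulated run in which every reply is computed by these functions, whether or not the submitted vector is blind or feasible. In this run, the vector $q$ submitted at step $k$ depends only on the vectors exposed by $\AM_k$. Given those vectors, each of the at most $2N$ hidden vectors is uniform on the unit sphere of a subspace of dimension at least $d-N$. The squared hidden projection of $q$ thus has conditional mean at most $2N\|q\|^2/(d-N)$.

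By Markov's inequality and a union bound, all simulated submissions are blind with probability at least $1-2NQ/((d-N)\zeta^2)\ge0.99$. On that event the true and simulated runs coincide, by induction on $k$.
\end{proof}

In both applications $N$ and $Q$ are polynomial in $T$, and hence so is $d$. We pad the learner with dummy steps to fix their order, and we stop it after its last play. A lower bound in expectation over the basis then holds for some fixed basis.

It suffices to treat $D=2$. Replacing $\CM$ by $(D/2)\CM$ and $f$ by $(D/2)f(2\,\cdot/D)$ preserves gradient sizes, noise and drift. It multiplies regret by $D/2$ and the H\"older constant by $(2/D)^\nu$.

\subsection{Proof of Theorem~\ref{thm:driftlb}}

\begin{proof}
On $[-D/2,D/2]$, take $f_t(x)=\sigma\varsigma_tx$ with independent uniform signs $\varsigma_t$. Then $\E\RM_T=\frac{\sigma D}2\E|\sum_t\varsigma_t|\ge\sigma D\sqrt T/4$, which is the first bound.

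Let $\psi$ be the minimum in \eqref{eq:Psi}, so that $\Psi=DT\psi/\sqrt K$. If $\psi\le\Lambda/\bar B$, then $\Psi\le2\Lambda D\sqrt T$, and the second bound follows from the first. So assume that $\psi>\Lambda/\bar B$ and $D=2$.

\emph{Parameters.} Let $B\le\bar B$ be the least positive integer with $\Lambda/B<\psi$. If $B\ge2$, minimality gives $B\psi\le2\Lambda$. For $B\le h\le\bar B$, the definition of $\psi$ forces $\phi(h)\ge\psi\sqrt h$. The two monotonicity properties of $\phi$ then yield
\begin{equation}\label{eq:phi}
\phi(h)\ge\psi\min\big\{h/\sqrt B,\ \sqrt h,\ \sqrt{\bar B}\big\}\qquad(h\ge1).
\end{equation}
Use the set of Section~\ref{sec:hard} with $n=2KB$ and $P=\lceil2T/B\rceil$. Then $n\le P$, $\lceil T/B\rceil+1\le P$ and $nP\le6KT$. Let $p(\tau)$ interpolate $p_0,\dots,p_P$ linearly, and put $\mu=\psi/(16\sqrt K)$. Round $t$ belongs to \emph{phase} $i=\lceil t/B\rceil$. We write $t/B=i-1+\theta_t$ with $\theta_t\in(0,1]$.

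\emph{Drift.} In both instances below, the time-dependent part of $\fb_t$ is $\mu\ip{p(t/B)}\cdot$. Let $k=|\tau-\tau'|$. By \eqref{eq:pnorm}, $\|p(\tau)-p(\tau')\|\le2\sqrt n\,k$. If $k\ge1$, this difference is a convex combination of vectors $p_i-p_j$ with $|i-j|\le3k$. Its norm is therefore at most $2\sqrt{3nk}$ for every $k$. Finally,
\[
\|p(\tau)\|\le\sqrt2(6KT)^{1/4}\le3.2\sqrt{K\bar B}.
\]
Taking $k=h/B$ and using \eqref{eq:phi}, we get
\[
\omega_{t,h}\le7\mu\sqrt K\min\big\{h/\sqrt B,\ \sqrt h,\ \sqrt{\bar B}\big\}\le\phi(h).
\]
Thus Assumption~\ref{as:drift} holds. Also, \eqref{eq:weights} shows that in phase $i$,
\begin{equation}\label{eq:linear}
\ip{p(t/B)}{x-v_*}\ge\theta_t\lambda_{\le i}-\eta\qquad(x\in\CM).
\end{equation}

\emph{Case 1: $B=1$ or $\Lambda=\sigma$.} Let $S_t$ be independent uniform $K$-subsets of $\{1,\dots,n\}$. Take $f_t$ linear, with gradient
\[
\mu\,p(t/B)+\mathbf 1[\theta_t<1]\ \mu\theta_t\Big(\frac nK\sum_{l\in S_t}u_{i,l}-U_i\Big).
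\]
The second term has mean zero, and it vanishes if $B=1$. If $B\ge2$, its norm is at most $\mu n/\sqrt K=B\psi/8\le\sigma$. When $\theta_t<1$, it cancels the occurrence of $U_i$ in $p(t/B)$. The loss then depends only on the levels below $i$, on $e_i$, and on the $u_{i,l}$ with $l\in S_t$.

Condition on the sets $S_t$ and define the fronts as follows. After the play in round $t$, add the centers $v_{i,l}$ with $l\in S_t$ if $\theta_t<1$, and add all of level $i$ if $\theta_t=1$. After each LO call, add the first missing center.

Phase $i$ starts with all lower levels and at most $K$ centers of level $i$. At most $2K(B-1)$ centers are added before its last play. Since $K+2K(B-1)<n$, the front contains no higher level at any play of phase $i$. By Lemma~\ref{lem:hide}, \eqref{eq:hidden} and \eqref{eq:linear}, with probability at least $0.99$ every round satisfies
\[
\fb_t(x_t)-\fb_t(v_*)\ge\mu(\theta_t-2\eta).
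\]

\emph{Case 2: $B\ge2$ and $\Lambda=2L/\sqrt K$.} Let $\Pi$ be the projection onto the first factor $\mathbb R^d$, which does not depend on the basis. Let $\chi(r)=r^2$ for $0\le r\le1$ and $\chi(r)=2r-1$ for $r\ge1$. Take the deterministic convex losses
\[
f_t(x)=\mu\ip{p(t/B)}x+\mu\,\chi\big(\sqrt n\,\|\Pi x\|\big).
\]
Their gradients are Lipschitz with constant $2\mu n=\sqrt KB\psi/4\le L$.

After each play in phase $i$, add all of level $i$ to the front. After each call, add the first missing center. A phase has $KB<n$ calls, so during phase $i$ the front contains no level above $i+1$. We have $\Pi v_*=0$ and $\chi(r)\ge\theta_tr-\theta_t^2/4$. Moreover, $\sqrt n\|\Pi x\|\ge\ip{U_{i+1}}x\ge\lambda_{i+1}-\eta$. By Lemma~\ref{lem:hide}, \eqref{eq:hidden} and \eqref{eq:linear}, with probability at least $0.99$ every round satisfies
\[
f_t(x_t)-f_t(v_*)\ge\mu\big(\theta_t\lambda_{\le i+1}-\theta_t^2/4-2\eta\big)\ge\mu\big(3\theta_t/4-3\eta\big).
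\]

\emph{Summation.} In both cases $\fb_t(x)-\fb_t(v_*)\ge-\mu\eta$ on all of $\CM$. Complete phases cover at least half of the rounds, so $\sum_t\theta_t\ge T/4$. Since $\eta\le0.01$,
\[
\E\RM_T\ge\E\sum_t\big(\fb_t(x_t)-\fb_t(v_*)\big)\ge\mu T\big(0.99\cdot\tfrac3{16}-0.03\big)\ge\frac{\mu T}7=\frac\Psi{224}.
\]
Finally, $\|\nabla\fb_t\|\le\mu(3.2\sqrt{K\bar B}+2\sqrt n)\le\psi\sqrt{\bar B}/2\le\phi(\bar B)/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Here $\Gamma\le GD$, and integrating the tail in Theorem~\ref{thm:drift} gives $\E\RM_T=O(\Psi)$. Both moduli below are at most $2G$, so the instances of Theorem~\ref{thm:driftlb} satisfy $\|\nabla\fb_t\|\le G$. It remains to evaluate $\Psi$.

(a) Take $\phi(h)=\min\{h\sqrt{V/T},2G\}$. The variation and gradient bounds imply Assumption~\ref{as:drift}, by Minkowski's inequality. Conversely, that assumption at $h=1$ implies the variation bound. Now
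\[
\min_{B\le\bar B}\max\big\{\sqrt{BV/T},\ \Lambda/B\big\}\asymp\sqrt{V/T}+(\Lambda V/T)^{1/3}+\Lambda/\bar B,
\]
while $\max\{2G/\sqrt B,\Lambda/B\}$ is smallest at $B=\bar B$. Hence, up to absolute constants,
\[
\Psi\asymp\Lambda D\sqrt T+D\min\Big\{\frac{\sqrt{VT}+(\Lambda VT^2)^{1/3}}{\sqrt K},\ \frac{GT^{3/4}}{K^{1/4}}\Big\}.
\]
The claim follows from $\Lambda=\Theta(1)$ and $V=O(T)$.

(b) If $\beta\le1/2$, both terms in \eqref{eq:Psi} are smallest at $B=\bar B$, which gives the stated rate. If $\beta>1/2$, the choice $B=\bar B$ gives $\Psi=O(\sqrt T)$, and $\Psi\ge\Lambda D\sqrt T$ always holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:adapt}}

\begin{proof}
Let $\mathcal B$ be the set of powers of two in $[1,\bar B]$, and let $R_0=\hat GD\bar B$. For $R=R_0,2R_0,4R_0,\dots$, go through all $B\in\mathcal B$. For each pair $(R,B)$, start BOFW afresh on the remaining rounds, keeping $\kappa=\sqrt{T/K}/B$. If fewer than $B$ rounds remain, treat them all as warm-up. Abandon the run at the end of the first block $m$ with $Y_m>R$. The learner can compute $Y_m$ without further oracle calls.

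Apply \eqref{eq:cert} to all blocks of a run except the last. The warm-up and the last block have at most $3B$ rounds, each costing at most $\hat GD$. So the run contributes at most $R+3R_0\le4R$ to $\sum_t\ip{g_t}{x_t-u}$, for every $u\in\CM$.

Round the minimizer in \eqref{eq:Psi} down to $B^*\in\mathcal B$. This at most doubles its value. Let $R^*$ be the first threshold that is at least the right side of \eqref{eq:certbound} for $B^*$. Then $R^*\le R_0+C\Psi\sqrt{\log(2/\delta)}$.

If the run $(R^*,B^*)$ starts, apply \eqref{eq:certbound} conditionally on the history at its start. With probability at least $1-\delta/2$ it is never abandoned. In that case $\sum_t\ip{g_t}{x_t-u}\le8|\mathcal B|R^*$ for all $u$. The last step of the proof of Theorem~\ref{thm:drift}, with the sums starting at $t=1$, turns this into the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

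\begin{proof}
Let $A_b=\sum_{j\le b}a_j=b(b+1)(b+2)/3$, so that $\gamma_b=a_b/A_b$. Put $\mathcal G_b=\fb(y_b)-\fb(x^*)\ge0$.

\emph{The points $y_b$.} We have $a_b(y_b-w_b)=A_{b-1}(y_{b-1}-y_b)$. Convexity therefore gives
\[
a_b\mathcal G_b\le a_b\ip{\nabla\fb(y_b)}{w_b-x^*}+A_{b-1}(\mathcal G_{b-1}-\mathcal G_b).
\]
Summing over $b$, we obtain
\[
A_m\mathcal G_m\le\sum_{b\le m}\ip{s_b}{w_b-x^*}+Z_m,\qquad Z_m=\sum_{b\le m}\ip{a_b\nabla\fb(y_b)-s_b}{w_b-x^*}.
\]
Here $\Theta_b-\hat\Theta_b=\Delta_b$, so Lemma~\ref{lem:main}(a) yields
\begin{equation}\label{eq:rec}
A_m\mathcal G_m+8D\sqrt{W_m}\le\sum_{b\le m}\frac{4D\sqrt{W_{b-2}}}b+\max\{Y_m,0\}+|Z_m| .
\end{equation}

Fix $q\ge2$. Let $\varsigma_b=\|s_b-a_b\nabla\fb(y_b)\|+\|\hat s_b-a_b\nabla\fb(z_b)\|$. The point $w_b$ is determined before the samples in $s_b$ are drawn. Proposition~\ref{prop:pin} thus gives
\[
\|Z_m\|_{L^q}\le C\sigma D\sqrt q\,m^2,\qquad\|\varsigma_b\|_{L^q}\le C\sigma\sqrt q\,b^{3/2}.
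\]
By the triangle inequality in $L^{q/2}$, also $\|(\sum_{b\le m}\varsigma_b^2)^{1/2}\|_{L^q}\le C\sigma\sqrt q\,m^2$.

For $b\le m$ we have $\|y_b-z_b\|\le\gamma_br_b$ and $a_b\gamma_b^\nu\le6m^{2-\nu}$. With $\rho=D/\sqrt m$, the inequality $r^\nu\le\rho^\nu(1+r/\rho)$ gives
\[
\|\Delta_b\|\le\varsigma_b+6Lm^{2-\nu}\rho^\nu+6Lm^{2-\nu}\rho^{\nu-1}r_b .
\]
By Lemma~\ref{lem:main}(b), the last two terms of \eqref{eq:rec} together have $L^q$ norm at most
\[
\Xi_m=C_0\big(LD^{1+\nu}m^{(5-3\nu)/2}+\sigma D\sqrt q\,m^2\big)
\]
for an absolute constant $C_0$. Note that $\Xi_m/m$ is nondecreasing.

Suppose inductively that $4D\|\sqrt{W_b}\|_{L^q}\le\Xi_b$ for $b<m$. The right side of \eqref{eq:rec} then has $L^q$ norm at most $\sum_{b\le m}\Xi_b/b+\Xi_m\le2\Xi_m$. Both terms on the left are nonnegative. This closes the induction and also shows that
\begin{equation}\label{eq:gap}
\|\mathcal G_m\|_{L^q}\le2\Xi_m/A_m\le C\big(LD^{1+\nu}m^{-(1+3\nu)/2}+\sigma D\sqrt q/m\big).
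\end{equation}

\emph{The points $z_b$.} For $b\ge1$, let $z=z_{b+1}$ and
\[
z'=2y_b-z=y_b-\frac{\gamma_{b+1}(1-\gamma_b)}{\gamma_b}(y_b-y_{b-1}).
\]
The coefficient lies in $[0,1]$, so $z'\in\CM$. By convexity,
\[
\fb(z)+\fb(z')-2\fb(y_b)\le\ip{\nabla\fb(z)-\nabla\fb(z')}{z-y_b}\le2L(\gamma_{b+1}D)^{1+\nu}.
\]
Hence $\fb(z_{b+1})-\fb(x^*)\le2\mathcal G_b+2L(\gamma_{b+1}D)^{1+\nu}$. This gap therefore satisfies the final bound in \eqref{eq:gap} with $m=b+1$ and a larger $C$.

\emph{Summation.} The first two rounds play $x_1$ and have total gap $2\Gamma$. Any later round $t$ lies in a stage $b\ge\sqrt{t/3}$. Thus
\[
\Big\|\sum_{t=3}^T\big(\fb(x_t)-\fb(x^*)\big)\Big\|_{L^q}\le C\Big(LD^{1+\nu}\sum_{t\le T}t^{-(1+3\nu)/4}+\sigma D\sqrt{qT}\Big).
\]
Take $q=2+\log(2/\delta)$. By Markov's inequality, the sum exceeds $e$ times this bound with probability at most $\delta/2$. Finally, $\SR_T-\sum_t(\fb(x_t)-\fb(x^*))$ is a sum of martingale differences bounded by $\sigma D$. Proposition~\ref{prop:pin} completes the proof.
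\end{proof}

\subsection{Proof of Theorem~\ref{thm:holderlb}}

\begin{proof}
The term $\sigma D\sqrt T$ is the classical two-point bound. On $[-D/2,D/2]$, let $f_t(x)=\sigma\varsigma_tx/2$, where the $\varsigma_t$ are i.i.d.\ signs with mean either $1/(4\sqrt T)$ or $-1/(4\sqrt T)$. The two laws of the sign sequence have relative entropy at most $1/6$, and so total variation distance at most $1/2$. Averaged over the two laws, each round contributes at least $\sigma D/(32\sqrt T)$ to $\E\SR_T$.

For the other term, let $D=2$ and use Section~\ref{sec:hard} with $n=1$ and $P=T$. For a probability vector $\pi\in\mathbb R^P$, write $p_\pi=\sum_i\pi_ip_i$. Define
\begin{equation}\label{eq:hardf}
F(x)=\max_\pi\Big\{\ip{p_\pi}{x-v_*}-\sum_{i=1}^P\frac{i\,\pi_i}{2P}-\frac{\|p_\pi\|^2}{16P}\Big\}.
\end{equation}
This is the conjugate of a $1/(8P)$-strongly convex function of $p_\pi$. So $F$ is convex, $\nabla F$ is $8P$-Lipschitz, and $\nabla F(x)=p_\pi$ for any maximizer $\pi$. By \eqref{eq:pnorm}, $\|\nabla F\|\le\sqrt2P^{1/4}$. Therefore
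\[
\|\nabla F(x)-\nabla F(y)\|\le\min\{3P^{1/4},\,8P\|x-y\|\}\le8P^{(1+3\nu)/4}\|x-y\|^\nu .
\]
Let every loss equal $LF/(8P^{(1+3\nu)/4})$, with exact gradients. Both assumptions hold. The gradients have norm at most $L$, which gives the bound on $\Gamma$.

Let the front grow by one center at each LO call and stay fixed otherwise. At most $T-1$ calls precede the last play, so the front never reaches $v_*$. To check condition (ii) of Lemma~\ref{lem:hide}, suppose the front consists of levels $1,\dots,k$ and that $x\in\CM$ is blind for it. Let $\pi$ be a maximizer in \eqref{eq:hardf}. The partial derivatives of the objective at $\pi$ are
\[
\partial_i=\ip{p_i}{x-v_*}-\frac i{2P}-\frac{\ip{p_i}{p_\pi}}{8P}.
\]

For $k\le i<P$, \eqref{eq:weights} and \eqref{eq:hidden} give $\ip{p_{i+1}-p_i}{x-v_*}\le3\eta$. The vector $p_\pi$ is a nonnegative combination of the orthogonal innovations. Hence $\ip{p_{i+1}-p_i}{p_\pi}\ge-\alpha\ip{p_i}{p_\pi}\ge-2$, by \eqref{eq:pnorm}. It follows that
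\[
\partial_{i+1}-\partial_i\le3\eta-\frac1{2P}+\frac1{4P}<0 .
\]
A maximizer is supported on indices where $\partial_i$ is largest, so $\pi_i=0$ for $i>k$. The numbers $\ip{p_i}{v_*}$ do not depend on the basis. Thus $F(x)$ and $\nabla F(x)$ are functions of $x$ and $p_1,\dots,p_k$, and these $p_i$ involve only exposed vectors.

By Lemma~\ref{lem:hide}, all plays are blind with probability at least $0.99$. For a blind play $x$, putting all the mass of $\pi$ on index $P$ gives
\[
F(x)\ge1-2\eta-\tfrac12-\tfrac18\ge\tfrac13,\qquad\text{whereas}\quad F(v_*)\le0 .
\]
The regret of each round is nonnegative on every outcome. We conclude that
\[
\E\SR_T\ge\frac{0.99\,LT}{24\,T^{(1+3\nu)/4}}\ge\frac{2^{1+\nu}L\,T^{3(1-\nu)/4}}{100}.\qedhere
\]
\end{proof}

\end{document}
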